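\documentclass[a4paper,11pt]{article}
\usepackage{jheppub}
\usepackage{amsmath,amsfonts}
\usepackage{braket}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\title{\boldmath Ramp without Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{
We give a short proof of the result of Cao and Faulkner that the connected spectral form factor of the modular Hamiltonian of a Haar random state has a linear ramp, and we obtain its slope in closed form. As in their work, the two Hilbert space dimensions go to infinity first, with limiting ratio $0<\lambda\leq1$, and the modular time becomes large afterwards. The inverse temperature is any fixed $\beta\geq0$, with $\beta>0$ when $\lambda=1$. We compute the double trace correlator directly at complex replica indices as a sum over particle-hole pairs, and then read off the ramp from Parseval's identity and a rescaling. No enumeration of permutations, analytic continuation or steepest descent is needed. The proof also shows that in this range the replica continuation gives the true large dimension limit for the Gaussian normalization of the state, and that the exact normalization only removes one bounded term.
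}

\begin{document}
\maketitle
\flushbottom

\section{Introduction}
\label{sec:intro}
The energy levels of a chaotic quantum system are expected to be correlated like the eigenvalues of a random matrix~\cite{BGS}. In the spectral form factor these correlations produce a period of linear growth, the \emph{ramp}~\cite{Cotler}, which in JT gravity comes from the double trumpet geometry~\cite{SSS}. The same diagnostic can be applied to a state of a bipartite system $A\cup B$, with the modular Hamiltonian $-\ln\rho_A$ in place of the physical one. The connected form factor at inverse temperature $\beta$ and modular time $s$ is then
\begin{equation}\label{sff}
    g^{con}_\beta(s)=\braket{\tr\rho_A^{\beta+is}\;\tr\rho_A^{\beta-is}}_c ,
\end{equation}
where $\braket{PQ}_c=\braket{PQ}-\braket{P}\braket{Q}$ for an ensemble of states. Chen and Ludwig~\cite{CL} observed a ramp in entanglement spectra numerically, and Wang and Yang~\cite{WY} have recently proposed a semiclassical bulk origin for it.

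For a Haar random state the ramp was derived by Cao and Faulkner~\cite{CF}. They express the correlator at integer replica indices through annular non-crossing permutations~\cite{MN}, insert a refined enumeration of these~\cite{Kim}, and continue the resulting series of hypergeometric functions to complex indices. Each term is then estimated by steepest descent. This requires a global study of contours in three regimes, with two saddles, one saddle and a degenerate saddle. Equal subsystems are treated by a separate exact formula. There is also a quick estimate of the slope from the sine kernel~\cite{CL,CF}, but it uses a local approximation at separations of many level spacings without control of the error. The exact results of Forrester~\cite{ForSFF} for Wishart matrices concern the eigenvalues themselves and not their logarithms.

In the present paper we prove the result of~\cite{CF} by an elementary argument. Let the subsystem dimensions satisfy $N_A\leq N_B$. The opposite case follows by exchanging $A$ and $B$, with traces taken over non-zero eigenvalues. Suppose that $N_A\rightarrow\infty$ with $N_A/N_B\rightarrow\lambda\in(0,1]$, and fix $\beta\geq0$, with $\beta>0$ if $\lambda=1$. We show that the following limit exists for every real $s$ and satisfies
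\begin{equation}\label{main}
    \lim_{N_A\rightarrow\infty}N_A^{2\beta}\,g^{con}_\beta(s)=K(\beta,\lambda)\,s+o(s)\qquad(s\rightarrow+\infty),
\end{equation}
where
\begin{equation}\label{slope}
    K(\beta,\lambda)=\frac{(1+\sqrt\lambda)^{4\beta}-(1-\sqrt\lambda)^{4\beta}}{4\pi\beta}\quad(\beta>0),\qquad
    K(0,\lambda)=\frac1\pi\ln\frac{1+\sqrt\lambda}{1-\sqrt\lambda}.
\end{equation}
This is the whole range treated in~\cite{CF}; at the remaining point $\lambda=1$, $\beta=0$ the slope diverges. The proof consists of two exact identities, each followed by dominated convergence. It also justifies three steps of~\cite{CF}: the continuation of the large $N_A$ answer away from the integers, the neglect of fluctuations in the norm of the state when computing the slope, and the equality of their saddle point integral with Equation~\ref{slope}, which was checked there numerically.

The individual ingredients are known. The limiting covariance has the Chebyshev form found for invariant ensembles by Johansson~\cite{Joh} and for Wishart matrices by Cabanal-Duvillard~\cite{CD}, and related to annular permutations in~\cite{KMS}. The idea of extracting it from matrix elements near the Fermi level is that of Breuer and Duits~\cite{BD}; see also~\cite{BHKRV} for such sums in entanglement problems. The matrix elements we need go back to Schr\"odinger~\cite{Sch}. Wei~\cite{Wei} used them, together with the independence of the norm and the direction of a Gaussian vector, to find the variance of $\tr\rho_A^q$ for real $q$ in finite dimension. Our observation is that in the particle-hole sum Schr\"odinger's formula converges term by term to the series of~\cite{CF}, with a bound that takes a few lines even at $\lambda=1$. We therefore need no general limit theorem for linear statistics, whose proof for rough test functions at the hard edge involves Airy and Bessel asymptotics~\cite{Hu}. For the late time limit we use a version of the Douglas integral formula~\cite{Dou}. The principle behind this step, that the spectrum of a rapidly modulated wave follows its instantaneous frequency, is known as Woodward's theorem~\cite{BM}.

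Section~\ref{sec:fermions} takes the large $N_A$ limit, and Section~\ref{sec:ramp} takes the large $s$ limit and completes the proof. Section~\ref{sec:conclusion} contains some comments. The uniform bound is proved in Appendix~\ref{append:bound}. Appendix~\ref{append:integral}, which is not needed for Equation~\ref{main}, evaluates the slope integral of~\cite{CF}.

\section{Random Matrix and Particle-Hole Pairs}
\label{sec:fermions}
Let $X$ be an $N_A\times N_B$ matrix of independent standard complex Gaussian variables, with $\braket{|X_{iJ}|^2}=1$. Its direction in $\mathbb C^{N_A}\otimes\mathbb C^{N_B}$ is a Haar random state. The reduced density matrix of this state, and the version with Gaussian normalization used in~\cite{CF}, are
\begin{equation}
    \rho_A=\frac{XX^\dagger}{\tr XX^\dagger},\qquad \tilde\rho_A=\frac{XX^\dagger}{N_AN_B}.
\end{equation}
We write $Y_z=\tr(N_A\rho_A)^z$ and $\tilde Y_z=\tr(N_A\tilde\rho_A)^z$. We work with $\tilde Y_z$ first and return to $Y_z$ at the end of Section~\ref{sec:ramp}. A complex index $z$ will be called \emph{admissible} if $\re z>0$, or if $\re z=0$ and $\lambda<1$.

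Put $\nu=N_B-N_A$. We will use three textbook facts.
\begin{itemize}
    \item The eigenvalues $x_i>0$ of $XX^\dagger$ have joint density proportional to $\prod_{i<j}(x_i-x_j)^2\prod_i x_i^\nu e^{-x_i}$~\cite[Chapter 3]{ForBook}.
    \item Define the Laguerre polynomials by $\sum_j L^\nu_j(x)(-t)^j=(1+t)^{-\nu-1}e^{xt/(1+t)}$. Then the functions
    \begin{equation}
        \psi_j(x)=\frac{(-1)^j}{\sqrt{h_j}}\,x^{\nu/2}e^{-x/2}L_j^\nu(x),\qquad h_j=\frac{(j+\nu)!}{j!},\qquad j\geq0,
    \end{equation}
    form an orthonormal basis of $L^2(0,\infty)$~\cite[Chapter V]{Szego}.
    \item For fixed complex $z$ and $n\rightarrow\infty$, Stirling's formula gives
    \begin{equation}\label{gamma}
        \frac{\Gamma(n+z)}{n^z\,\Gamma(n)}=1+\frac{z(z-1)}{2n}+O(n^{-2}).
    \end{equation}
\end{itemize}

By the Vandermonde identity, the eigenvalue density is $\Psi^2$, where $\Psi$ is the normalized Slater determinant of $\psi_0,\ldots,\psi_{N_A-1}$. The observable $\tilde Y_z=\sum_i(x_i/N_B)^z$ is a one-body operator with matrix elements
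\begin{equation}
    A_{jk}(z)=\int_0^\infty dx\,(x/N_B)^z\,\psi_j(x)\psi_k(x).
\end{equation}
It acts on $\Psi$ by replacing one $\psi_j$ at a time with $\sum_kA_{jk}(z)\psi_k$. The terms with $k=j$ add up to $\braket{\tilde Y_z}\Psi$, and the other terms with $k<N_A$ vanish by antisymmetry. Hence
\begin{equation}
    \big(\tilde Y_z-\braket{\tilde Y_z}\big)\Psi=\sum_{j<N_A\leq k}A_{jk}(z)\,\Psi_{jk},
\end{equation}
where $\Psi_{jk}$ is $\Psi$ with $\psi_j$ replaced by $\psi_k$. These particle-hole states are real and orthonormal. Setting $j=N_A-l$ and $k=j+c$, we obtain the exact formula
\begin{equation}\label{pairs}
    \braket{\tilde Y_z\tilde Y_w}_c=\sum_{c=1}^\infty\;\sum_{l=1}^{\min(c,N_A)}A_{j,j+c}(z)\,A_{j,j+c}(w)\Big|_{j=N_A-l}.
\end{equation}

All the matrix elements follow from one gamma integral. For small $t$ and $u$,
\begin{equation}
    \int_0^\infty dx\,x^{\nu+z}e^{-x}\,\frac{e^{xt/(1+t)}}{(1+t)^{\nu+1}}\,\frac{e^{xu/(1+u)}}{(1+u)^{\nu+1}}
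    =\Gamma(\nu+z+1)\,\frac{(1+t)^z(1+u)^z}{(1-tu)^{\nu+z+1}}.
\end{equation}
The integral converges uniformly near $t=u=0$, so we may compare coefficients of $t^ju^{j+c}$. Expanding the three binomials on the right gives Schr\"odinger's formula
\begin{equation}\label{element}
    A_{j,j+c}(z)=\sum_{r=0}^{j}\binom zr\binom z{r+c}\cdot\frac{h_{j-r}}{\sqrt{h_jh_{j+c}}}\cdot\frac{\Gamma(n+z)}{N_B^z\,\Gamma(n)},\qquad n=j-r+\nu+1.
\end{equation}

Now let $N_A\rightarrow\infty$ with $l,c,r$ fixed. For $i=N_A+O(1)$ we have $h_{i-1}/h_i=i/(i+\nu)\rightarrow\lambda$, so the ratio of $h$'s in Equation~\ref{element} tends to $\lambda^{r+c/2}$. The last factor tends to $1$, because $n=N_B+O(1)$. Moreover, Appendix~\ref{append:bound} shows that for admissible $z$
\begin{equation}\label{bound}
    \big|\,r\text{-th term of Equation~\ref{element}}\,\big|\leq C\,(1+r)^{-1-\epsilon}\,c^{-1-\epsilon}
\end{equation}
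for all large $N_A$, all $r\leq j<N_A$ and all $c\geq1$, with constants $C,\epsilon>0$ independent of these variables. By dominated convergence $A_{j,j+c}(z)$ tends to
\begin{equation}\label{ac}
    a_c(z)=\sum_{r=0}^\infty\binom zr\binom z{r+c}\lambda^{r+c/2},
\end{equation}
which does not depend on $l$. Equation~\ref{bound} also gives $|A_{j,j+c}(z)|\leq C'c^{-1-\epsilon}$. There are at most $c$ values of $l$, and $\sum_c c\cdot c^{-2-2\epsilon}$ converges, so dominated convergence applies to Equation~\ref{pairs} as well. Thus for all admissible $z$ and $w$
\begin{equation}\label{covariance}
    \lim_{N_A\rightarrow\infty}\braket{\tilde Y_z\tilde Y_w}_c=\sum_{c=1}^\infty c\,a_c(z)\,a_c(w).
\end{equation}

Term by term, Equation~\ref{ac} is the series $\lambda^{c/2}\binom zc\,{}_2F_1(-z,c-z;c+1;\lambda)$. At positive integers $z,w$, Equation~\ref{covariance} is therefore the formula obtained in~\cite{CF} by counting annular non-crossing permutations, and at $z,w=\beta\pm is$ it is the continuation used there.

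\section{Fourier Series and the Ramp}
\label{sec:ramp}
Let $z=\beta+is$ be admissible. Since $a_c(\bar z)=\overline{a_c(z)}$, the limit of $N_A^{2\beta}g^{con}_\beta(s)$ in the Gaussian normalization is
\begin{equation}\label{series}
    R(s)=\sum_{c=1}^\infty c\,|a_c(z)|^2 .
\end{equation}
We will find its growth without estimating any individual term. Define $\phi(\theta)=\ln|1+\sqrt\lambda\,e^{i\theta}|^2$. Multiplying two absolutely convergent binomial series shows that the $a_c(z)$ are the Fourier coefficients of an elementary function,
\begin{equation}\label{fourier}
    f(\theta)=e^{z\phi(\theta)}=(1+\sqrt\lambda\,e^{i\theta})^z(1+\sqrt\lambda\,e^{-i\theta})^z=\sum_{c\in\mathbb Z}a_{|c|}(z)\,e^{ic\theta}.
\end{equation}
Note that $|f|\leq4^\beta$ for all $s$. For $s\geq1$ and real $u$, Parseval's identity gives
\begin{equation}
    D_s(u)\equiv\int_{-\pi}^{\pi}d\theta\,\big|f(\theta+u/s)-f(\theta)\big|^2=4\pi\sum_{c=1}^\infty|a_c(z)|^2\,|e^{icu/s}-1|^2 .
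\end{equation}
We integrate this against $du/u^2$, using
\begin{equation}\label{fejer}
    \int_{-\infty}^\infty\frac{du}{u^2}\,|e^{ivu}-1|^2=2\pi|v|\qquad(v\in\mathbb R).
\end{equation}
All terms are non-negative, so the result is the exact formula
\begin{equation}\label{douglas}
    \frac{R(s)}{s}=\frac1{8\pi^2}\int_{-\infty}^\infty\frac{du}{u^2}\,D_s(u).
\end{equation}

As $s\rightarrow\infty$ we have $z[\phi(\theta+u/s)-\phi(\theta)]\rightarrow iu\phi'(\theta)$ for every $|\theta|<\pi$. By bounded convergence,
\begin{equation}\label{pointwise}
    D_s(u)\rightarrow\int_{-\pi}^\pi d\theta\,e^{2\beta\phi(\theta)}\,\big|e^{iu\phi'(\theta)}-1\big|^2 .
\end{equation}
This limit may be taken inside Equation~\ref{douglas} as soon as
\begin{equation}\label{domination}
    D_s(u)\leq C\min(1,|u|^p)
\end{equation}
with $C$ and $p>1$ independent of $s\geq1$. For $\lambda<1$ the derivative $\phi'$ is bounded, so $f'=z\phi'f=O(s)$ and Equation~\ref{domination} holds with $p=2$. We check it for $\lambda=1$ below. A second use of Equation~\ref{fejer}, now with $v=\phi'(\theta)$, gives
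\begin{equation}\label{ramp}
    \lim_{s\rightarrow\infty}\frac{R(s)}s=\frac1{4\pi}\int_{-\pi}^\pi d\theta\,e^{2\beta\phi}\,|\phi'|
    =\frac1{2\pi}\int_{2\ln(1-\sqrt\lambda)}^{2\ln(1+\sqrt\lambda)}d\phi\;e^{2\beta\phi}=K(\beta,\lambda),
\end{equation}
because $\phi$ is even and decreases on $(0,\pi)$. This is the ramp, with the slope in Equation~\ref{slope}.

\subsection*{Equal Subsystems: $\lambda=1$}
Here $\beta>0$, and only Equation~\ref{domination} needs attention. The function $f$ is continuous on the circle, vanishes at $\theta=\pi$, and is smooth elsewhere, with
\begin{equation}
    |f'(\theta)|\leq4^\beta\,|z|\,|\cos(\theta/2)|^{2\beta-1}.
\end{equation}
Choose $p\in(1,2]$ with $p(1-2\beta)<1$. Then $\|f'\|_p=O(s)$, and in particular $f$ is absolutely continuous. Minkowski's inequality gives $\|f(\cdot+t)-f\|_p\leq|t|\,\|f'\|_p$, and hence
\begin{equation}
    D_s(u)\leq(2\cdot4^\beta)^{2-p}\,|u/s|^p\,\|f'\|_p^p\leq C|u|^p .
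\end{equation}
Together with $|f|\leq4^\beta$ this proves Equation~\ref{domination}. The lower limit in Equation~\ref{ramp} is now $-\infty$, and the slope is $4^{2\beta}/(4\pi\beta)$. This completes the proof of Equation~\ref{main} in the normalization of~\cite{CF}.

\subsection*{Exact Normalization}
Let $d=N_AN_B$ and $\tau=\tr XX^\dagger/d$, so that $\tilde Y_z=\tau^zY_z$. The norm of a standard Gaussian vector is independent of its direction, so $\tau$ is independent of $\rho_A$. Therefore
\begin{equation}\label{normalization}
    \braket{\tilde Y_z\tilde Y_w}_c=\braket{\tau^{z+w}}\braket{Y_zY_w}_c+\braket{\tau^z\tau^w}_c\braket{Y_z}\braket{Y_w}.
\end{equation}
We take $z,w$ admissible and non-zero, since all covariances vanish when an index is zero. As $\tr XX^\dagger$ is a sum of $d$ independent exponential variables of mean one, $\braket{\tau^z}=\Gamma(d+z)/(d^z\Gamma(d))$. Equation~\ref{gamma} then gives $\braket{\tau^{z+w}}\rightarrow1$ and $d\braket{\tau^z\tau^w}_c\rightarrow zw$.

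First set $w=1$. Then $Y_1=N_A$ is constant, so the first term on the right of Equation~\ref{normalization} vanishes. The left side tends to $\sqrt\lambda\,a_1(z)$ by Equation~\ref{covariance}, because $a_1(1)=\sqrt\lambda$ and $a_c(1)=0$ for $c\geq2$. Since $N_A/\sqrt d\rightarrow\sqrt\lambda$, we find the one-point function
\begin{equation}
    \frac{z\braket{Y_z}}{\sqrt d}\rightarrow a_1(z).
\end{equation}
For general $w$ the last term of Equation~\ref{normalization} thus tends to $a_1(z)a_1(w)$, and
\begin{equation}\label{haar}
    \lim_{N_A\rightarrow\infty}\braket{Y_zY_w}_c=\sum_{c=2}^\infty c\,a_c(z)\,a_c(w).
\end{equation}
Normalizing the state exactly removes the $c=1$ term from Equation~\ref{series}. By Equation~\ref{fourier} this term obeys $|a_1(z)|^2\leq\sup|f|^2\leq4^{2\beta}$ for all $s$. Hence Equation~\ref{main} holds for the Haar random state itself.

\section{Conclusion and Discussion}
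\label{sec:conclusion}
We have derived the modular ramp of a Haar random state for $0<\lambda\leq1$ and $\beta\geq0$, with $\beta>0$ at $\lambda=1$, by passing to the limit in the two exact formulas~\ref{pairs} and~\ref{douglas}. In~\cite{CF} the index $c$ counts the orbits of a permutation which join the two traces. It is compared there with the length of the throat of the double trumpet, and the prefactor $c$ with the twist. In our calculation $c$ is the level difference of a particle-hole pair, and the prefactor counts the positions of such a pair across the Fermi level. For microcanonical states, the equilibrium approximation used in~\cite{CF} leads to a finite weighted sum of series of the form~\ref{series}. Equation~\ref{ramp} applies to each energy sector whose parameters lie in the range above, although we have not examined that approximation itself.

Like~\cite{CF}, we take $N_A\rightarrow\infty$ before $s\rightarrow\infty$, so we prove nothing about times which grow with $N_A$ or about the plateau. Equations~\ref{pairs} and~\ref{element} hold in every finite dimension and may be a useful starting point for that problem.

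\appendix
\section{Derivation of Equation~\ref{bound}}
\label{append:bound}
Fix an admissible $z$ and let $\beta=\re z$. We bound the factors of Equation~\ref{element} in turn, allowing $C$ to change from line to line. Since $1\leq n\leq N_B$, Equation~\ref{gamma} bounds the modulus of the last factor by $C(n/N_B)^\beta\leq C$. It also gives
\begin{equation}
    \left|\binom zr\right|=\left|\frac{\Gamma(r-z)}{\Gamma(-z)\,\Gamma(r+1)}\right|\leq C(1+r)^{-1-\beta}.
\end{equation}
When $z$ is a non-negative integer the same bound holds because only finitely many binomials are non-zero. Finally $h_j$ is non-decreasing, so
\begin{equation}
    \frac{h_{j-r}}{\sqrt{h_jh_{j+c}}}\leq\sqrt{\frac{h_{j-r}}{h_{j+c}}}\leq1 .
\end{equation}
For $\beta>0$ these bounds already give Equation~\ref{bound} with $\epsilon=\beta$.

If $\beta=0$ then $\lambda<1$, so there is a constant $L$ such that $\nu\geq1$ and $N_A\leq L\nu$ for all large $N_A$. Using $j<N_A$ and $(N_A+i)/\nu\leq L+i$, we get a telescoping product,
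\begin{equation}
    \frac{h_{j-r}}{h_{j+c}}\leq\prod_{i=0}^{r+c-1}\frac{N_A+i}{N_A+i+\nu}\leq\prod_{i=0}^{r+c-1}\frac{L+i}{L+i+1}=\frac L{L+r+c}.
\end{equation}
The $r$-th term is then at most $C(1+r)^{-1}(r+c)^{-3/2}$ in modulus. As $r+c\geq\max(1+r,c)$, Equation~\ref{bound} follows with $\epsilon=1/4$.

\section{Evaluation of the Saddle Point Formula}
\label{append:integral}
For $\lambda<1$, and with the overall factor $N_A^{-2\beta}$ removed, the slope is given in~\cite{CF} as
\begin{equation}\label{their slope}
    \frac\lambda{2\pi}\int_0^{\alpha^*}d\alpha\;\alpha\sum_{k=1,2}\frac{|F(t_k)|^2}{|G''(t_k)|},\qquad\alpha^*=\frac{2\sqrt\lambda}{1-\lambda}.
\end{equation}
Here, with $Q(t)=(t-1)(1-\lambda t)/t$, one has $|F|=|Q|^\beta$ and $G=\alpha\ln t-i\ln Q$, and $t_{1,2}$ are the two critical points of $G$.

Put $t=-e^{i\theta}/\sqrt\lambda$. Then $Q=e^{\phi(\theta)}$, and $G=i(\alpha\theta-\phi(\theta))$ up to a constant. Since
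\begin{equation}
    \phi'=-2\sqrt\lambda\,e^{-\phi}\sin\theta,\qquad
    \phi''=-2\sqrt\lambda\,e^{-2\phi}\big[(1+\lambda)\cos\theta+2\sqrt\lambda\big],
\end{equation}
the function $\phi'$ increases from $0$ to $\alpha^*$ and then decreases to $0$ as $\theta$ runs over $[-\pi,0]$. For $0<\alpha<\alpha^*$ the critical points thus correspond to the two solutions of $\phi'(\theta)=\alpha$. At these points $|F|^2=e^{2\beta\phi}$, and $|G''(t)|=\lambda|\phi''|$ because $|dt/d\theta|^2=1/\lambda$. Substituting $\alpha=\phi'(\theta)$ on each of the two monotone pieces turns Equation~\ref{their slope} into
\begin{equation}
    \frac1{2\pi}\int_{-\pi}^0d\theta\;\phi'\,e^{2\beta\phi}=K(\beta,\lambda).
\end{equation}

\begin{thebibliography}{99}
\bibitem{BGS} O.~Bohigas, M.-J.~Giannoni and C.~Schmit, \emph{Characterization of chaotic quantum spectra and universality of level fluctuation laws}, Phys. Rev. Lett. \textbf{52} (1984) 1.
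\bibitem{Cotler} J.~S.~Cotler et al., \emph{Black holes and random matrices}, JHEP \textbf{05} (2017) 118 [arXiv:1611.04650].
\bibitem{SSS} P.~Saad, S.~H.~Shenker and D.~Stanford, \emph{JT gravity as a matrix integral}, arXiv:1903.11115.
\bibitem{CL} X.~Chen and A.~W.~W.~Ludwig, \emph{Universal spectral correlations in the chaotic wave function, and the development of quantum chaos}, Phys. Rev. B \textbf{98} (2018) 064309 [arXiv:1710.02686].
\bibitem{WY} H.~Wang and Z.~Yang, \emph{A semiclassical ramp from RT surfaces}, arXiv:2611.39299.
\bibitem{CF} X.~Cao and T.~Faulkner, \emph{Ramp from replica trick}, arXiv:2405.15873.
\bibitem{MN} J.~A.~Mingo and A.~Nica, \emph{Annular non-crossing permutations and partitions, and second-order asymptotics for random matrices}, Int. Math. Res. Not. (2004) 1413 [math/0303312].
\bibitem{Kim} J.~S.~Kim, \emph{Cyclic sieving phenomenon on annular noncrossing permutations}, S\'em. Lothar. Combin. \textbf{69} (2013).
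\bibitem{ForSFF} P.~J.~Forrester, \emph{Quantifying dip-ramp-plateau for the Laguerre unitary ensemble structure function}, Commun. Math. Phys. \textbf{387} (2021) 215 [arXiv:2007.07473].
\bibitem{Joh} K.~Johansson, \emph{On fluctuations of eigenvalues of random Hermitian matrices}, Duke Math. J. \textbf{91} (1998) 151.
\bibitem{CD} T.~Cabanal-Duvillard, \emph{Fluctuations de la loi empirique de grandes matrices al\'eatoires}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{37} (2001) 373.
\bibitem{KMS} T.~Kusalik, J.~A.~Mingo and R.~Speicher, \emph{Orthogonal polynomials and fluctuations of random matrices}, J. Reine Angew. Math. \textbf{604} (2007) 1 [math/0503169].
\bibitem{BD} J.~Breuer and M.~Duits, \emph{Central limit theorems for biorthogonal ensembles and asymptotics of recurrence coefficients}, J. Amer. Math. Soc. \textbf{30} (2017) 27 [arXiv:1309.6224].
\bibitem{BHKRV} E.~Bianchi, L.~Hackl, M.~Kieburg, M.~Rigol and L.~Vidmar, \emph{Volume-law entanglement entropy of typical pure quantum states}, arXiv:2112.06959.
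\bibitem{Sch} E.~Schr\"odinger, \emph{Quantisierung als Eigenwertproblem (Dritte Mitteilung)}, Ann. Phys. (Leipzig) \textbf{80} (1926) 437.
\bibitem{Wei} L.~Wei, \emph{On the exact variance of Tsallis entropy in a random pure state}, arXiv:1807.02212.
\bibitem{Hu} H.~Hu, \emph{On the regularity conditions in the CLT for the LUE}, arXiv:2310.08509.
\bibitem{Dou} J.~Douglas, \emph{Solution of the problem of Plateau}, Trans. Amer. Math. Soc. \textbf{33} (1931) 263.
\bibitem{BM} N.~M.~Blachman and G.~A.~McAlpine, \emph{The spectrum of a high-index FM waveform: Woodward's theorem revisited}, IEEE Trans. Commun. Technol. \textbf{17} (1969) 201.
\bibitem{ForBook} P.~J.~Forrester, \emph{Log-Gases and Random Matrices}, Princeton University Press (2010).
\bibitem{Szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th edition, American Mathematical Society (1975).
\end{thebibliography}

\end{document}
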